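\documentclass[aps,pre,preprint,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{The price of monotonicity in error correcting codes using multilayer perceptrons with arbitrary dense inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A uniform binary message is encoded by perceptron networks and sent through a binary asymmetric channel. Each code bit is a function of $K$ dense, orthonormal linear forms of the message, with $K$ fixed as the length grows. We prove that the rate of reliable transmission stays at least $c\Lambda^8$ below the Shannon bound, where $\Lambda$ is the linear response of the networks and $c>0$ depends only on the channel. This holds for every choice of the input vectors, whether random, designed or learned. In particular the committee tree has a gap that is uniform in $K$ and in the inputs. For a monotonic network with the optimal bias, random inputs and random receptive fields, the gap under optimal decoding is of exact order $\Lambda^2$. It follows that the smallest gap of monotonic networks lies between constant multiples of $(\ln K/K)^8$ and $(\ln K/K)^2$. Finally, a single layer of threshold units with arbitrary real weights, dense or not, misses the capacity of every binary symmetric channel whose capacity lies strictly between $0$ and $1/2$.
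\end{abstract}

\maketitle

\section{Introduction}

Shannon's theorem gives the largest rate at which a noisy channel can be used reliably \cite{Shannon}. It does not say how simple an encoder working at that rate can be. Since Sourlas related codes to spin glasses \cite{Sourlas}, statistical mechanics has been used to answer this question for many families of random encoders.

One such family consists of perceptrons whose couplings are the message bits. Hosaka, Kabashima and Nishimori used it for lossy compression, and chose a non-monotonic transfer function in order to reach the Shannon bound \cite{HKN}. Mimura and Okada treated tree-like networks \cite{MO}. Cousseau, Mimura and Okada then analyzed five such networks as error correcting codes \cite{CMO}. Their replica calculation found a paramagnetic solution, and optimal performance, for several networks whose output is a non-monotonic function of the hidden fields. It found no such solution for the ordinary committee tree. They expected this network to remain suboptimal as the number $K$ of hidden units tends to infinity, but left that limit open.

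Replica formulas for perceptrons and committee machines with independent random inputs have since been proved \cite{Barbier,Aubin}. Rotationally invariant inputs have been treated by the replica method \cite{SK}. The closest work to ours in spirit is that of Bereyhi et al.\ \cite{Bereyhi}. Also by the replica method, they found that linear Gaussian random fields miss the Shannon bound while strictly nonlinear ones can reach it.

All these results concern random ensembles. The failure of an ensemble does not show that an architecture fails, because the designer of a code is free to choose the input vectors. They could be orthogonal, spatially coupled, shared among code bits, or trained for the channel. We are not aware of an earlier bound for these networks that excludes all such choices.

The purpose of this paper is to prove one, and to find how much monotonicity costs. The relevant quantity is the linear response $\Lambda$, which is the squared correlation of a code bit with linear functions of its hidden fields. Throughout, reliability means a vanishing fraction of wrong message bits, the decoder is unrestricted, and $K$ is fixed while the length tends to infinity. We obtain the following results.
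\begin{itemize}
\item For every choice of dense inputs, as defined in Section \ref{s3}, the gap to capacity is at least $c\Lambda^8$ (Theorem \ref{t1}). This proves the statement expected in \cite{CMO} for the committee tree, and proves it for all input vectors (Corollary \ref{c1}).
\item For a monotonic network with the optimal bias, random inputs, and receptive fields drawn separately for each code bit, the gap is of exact order $\Lambda^2$ (Theorem \ref{t2}). So a family of such networks can approach the Shannon bound with suitable dense inputs if and only if $\Lambda\to0$.
\item With dense inputs, monotonic networks never attain the bound at finite $K$. They approach it at a polynomial rate in $K$, and no faster (Corollary \ref{c2}).
\item For a single layer on a sufficiently noisy channel, denseness is not needed (Theorem \ref{t3}).
\end{itemize}

The idea behind Theorem \ref{t1} is as follows. The channel output of a nearly optimal code is close to a sequence of independent bits \cite{SV,PV}, so its dense linear statistics look Gaussian. If $\Lambda>0$, we construct such statistics that contain a message bit as an independent summand. A Gaussian variable has no binary summand, which is a case of Cram\'er's theorem \cite{Cramer}. The work lies in making this argument valid for arbitrary inputs. We condition on a few collective modes, as in mean-field approximations \cite{BM}, and use a second order Poincar\'e argument of the kind developed in \cite{Chatterjee,NPR}.

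Section \ref{s2} sets up the coding problem and Section \ref{s3} defines the networks. Section \ref{s4} relates the capacity to the output statistics. Section \ref{s5} proves the two general theorems, and Section \ref{s6} treats particular architectures. Section \ref{s7} concludes. Two lemmas are proved in the appendices.

\section{Error correcting codes}\label{s2}

The message $s$ is uniform on $\{-1,1\}^N$. The encoder maps it to a codeword $x=x(s)\in\{-1,1\}^M$, and the rate is $R=N/M$. The binary asymmetric channel (BAC) flips $+1$ with probability $p$ and $-1$ with probability $r$. The case $p=r$ is the binary symmetric channel (BSC).

Put $\theta=1-p-r$. We assume $\theta>0$, since $\theta=0$ gives a useless channel and the sign of $\theta$ is reversed by negating the output. The received word can then be written as
\begin{equation}\label{chan}
y_\mu=\alpha_\mu+\beta_\mu x_\mu ,
\end{equation}
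where the independent pairs $(\alpha_\mu,\beta_\mu)$ equal $(0,1)$, $(1,0)$ and $(-1,0)$ with probabilities $\theta$, $r$ and $p$.

A sequence of codes with $N\to\infty$ is \emph{reliable} if, for some decoder, the expected fraction of wrong message bits tends to zero. This is the condition of unit overlap used in \cite{CMO}. If $C$ is the capacity in bits, the \emph{gap} of the sequence is
\[
\Delta=C-\limsup R .
\]
We always pass to a subsequence along which $R$ converges to its upper limit.

Entropies and divergences are in nats. The letters $c,c'$ denote positive constants that depend only on the channel and may change from line to line. We write $|\cdot|$ for the Euclidean norm. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and the entrywise norms are $|\cdot|_\infty$ and $|\cdot|_1$. For matrices, $\langle B,A\rangle=\operatorname{tr}B^TA$.

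\section{Codes using multilayer perceptrons with arbitrary inputs}\label{s3}

Let $S\subseteq\{1,\dots,M\}$, and suppose that
\[
x_\mu=F_\mu(W_\mu s),\qquad \mu\in S,
\]
where $W_\mu$ is a real $K\times N$ matrix and $F_\mu:\RR^K\to\{-1,1\}$. The coordinates of $W_\mu s$ are the hidden fields. Code bits outside $S$ may be arbitrary functions of the message. We call $F$ \emph{monotonic} if it is nondecreasing in each argument. A sequence of such codes is \emph{dense} if
\begin{enumerate}
\item[(i)] $K$ does not depend on $N$;
\item[(ii)] $\max_{\mu\in S}|W_\mu|_\infty\to0$ and $\max_{\mu\in S}\|W_\mu W_\mu^T-I\|\to0$;
\item[(iii)] each $F_\mu$ is monotonic, or belongs to a fixed finite list of functions that are continuous almost everywhere.
\end{enumerate}
Nothing is assumed about the relation between $W_\mu$ and $W_\nu$ for $\mu\ne\nu$.

In the networks of \cite{CMO}, row $l$ of $W_\mu$ has entries $\pm\sqrt{K/N}$ on the $l$th block of the message and vanishes elsewhere. All five networks are therefore dense for every choice of the signs. Any tree of threshold units, of any depth and with any thresholds, has a monotonic $F$ once its signs are absorbed into $W_\mu$.

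Let $Z$ be a standard Gaussian vector in $\RR^K$. The \emph{linear response} of a network, and that of a sequence of codes, are
\[
\Lambda(F)=|a(F)|^2\quad\text{with}\quad a(F)=\E[ZF(Z)],\qquad
\Lambda=\liminf\frac1M\sum_{\mu\in S}\Lambda(F_\mu).
\]
Both are at most $1$. Let $A=\E[xs^T]$, with rows $A_\mu$. Bessel's inequality gives $|A_\mu|\le1$.

\begin{lemma}\label{l1}
For a dense sequence the following hold uniformly in $\mu\in S$.

(a) $\E x_\mu=\E F_\mu(Z)+o(1)$, $|A_\mu|_\infty=o(1)$ and $|A_\mu|^2\ge\Lambda(F_\mu)-o(1)$.

(b) For each $\eta>0$ there are a constant $L_1$ and $L_1$-Lipschitz functions $G_\mu:\RR^K\to[-1,1]$ such that $\E(x_\mu-G_\mu(W_\mu s))^2\le\eta$ for large $N$.
\end{lemma}

\begin{proof}
Let $\mathcal N_\epsilon(F)$ be the set of $z$ such that $F$ is not constant on $z+(-\epsilon,\epsilon)^K$. If $F$ is continuous almost everywhere, the Gaussian measure of this set tends to zero with $\epsilon$. If $F$ is monotonic, the measure is at most
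\[
\tfrac12\E[F(Z+\epsilon\mathbf 1)-F(Z-\epsilon\mathbf 1)]\le\epsilon\sqrt K,
\]
by the total variation distance between the two shifted Gaussians.

By (ii) and Lindeberg's theorem, $W_\mu s$ can be coupled to $Z$ so that their difference tends to zero in probability, uniformly in $\mu$. Hence $x_\mu=F_\mu(Z)$ with probability $1-o(1)$. This gives the first claim. Since second moments are bounded, it also gives $W_\mu A_\mu^T=a(F_\mu)+o(1)$, and the third claim follows.

The coupling also shows that $\limsup_N\max_\mu\PP(W_\mu s\in\mathcal N_\epsilon(F_\mu))$ tends to zero with $\epsilon$. For large $N$ this probability bounds the probability that flipping $s_i$ changes $x_\mu$, and hence bounds $|A_{\mu i}|$. For (b), let $G_\mu(z)$ be the average of $F_\mu$ over $z+(-\epsilon,\epsilon)^K$ with $\epsilon$ small. It is Lipschitz and equals $F_\mu$ outside $\mathcal N_\epsilon(F_\mu)$.
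\end{proof}

\section{BAC capacity and output statistics}\label{s4}

Let $\Omega\in(-1,1)$ be the mean of the capacity achieving input. Let $Q$ be the corresponding output law, with mean $m=\theta\Omega+r-p$. The optimality conditions state that $D(P(\cdot|x)\|Q)=C\ln2$ for both inputs $x$. For any encoder it follows that
\begin{equation}\label{gold}
I(s;y)=MC\ln2-\mathcal D,\qquad \mathcal D=D(P_y\|Q^{\otimes M}).
\end{equation}
Fano's inequality therefore shows that every reliable sequence satisfies
\begin{equation}\label{fano}
N\le(C+o(1))M,\qquad \mathcal D/M\le\Delta\ln2+o(1).
\end{equation}

We use two known facts about an arbitrary law $P$ and a product law $P^*$ on $\{-1,1\}^n$.
\begin{itemize}
\item[(F1)] The two laws have a coupling with expected Hamming distance at most $\sqrt{nD(P\|P^*)/2}$ \cite{Marton}.
\item[(F2)] Let $y^{(\mu)}$ be $y$ with bit $\mu$ flipped. If $\sum_\mu(\Psi(y)-\Psi(y^{(\mu)}))^2\le v$ for every $y$, then $\E_P\Psi-\E_{P^*}\Psi\le\sqrt{2vD(P\|P^*)}$. This combines the moment generating function bound in the proof of Theorem 6.7 of \cite{BLM} with Lemma 4.18 there.
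\end{itemize}
From now on $y^*$ has law $Q^{\otimes M}$, and $\delta=\sqrt{\mathcal D/(2M)}$. By (\ref{fano}), $\delta\le\sqrt\Delta+o(1)$.

\begin{lemma}\label{l2}
For any encoder, $\sum_\mu|\E x_\mu-\Omega|\le2\delta M/\theta$. Moreover, every orthogonal projection $\Pi$ of rank $k$ on $\RR^M$ satisfies $\theta^2\|\Pi A\|_F^2\le2k+8\delta M$.
\end{lemma}

\begin{proof}
Couple $y$ and $y^*$ by (F1), so that they differ in at most $\delta M$ places on average. The first claim follows from $\E y_\mu-m=\theta(\E x_\mu-\Omega)$. For the second, $\E[(y-m\mathbf 1)s^T]=\theta A$, so Bessel's inequality gives
\[
\theta^2\|\Pi A\|_F^2\le\E|\Pi(y-m\mathbf 1)|^2\le2\E|\Pi(y^*-m\mathbf 1)|^2+2\E|y-y^*|^2\le 2k+8\delta M. \qedhere
\]
\end{proof}

\section{Analytical evaluation}\label{s5}

\subsection{Arbitrary dense inputs}

\begin{theorem}\label{t1}
For every BAC with $\theta>0$ there is $c>0$ such that every reliable dense sequence of codes has $\Delta\ge c\Lambda^8$. The constant does not depend on $K$, on the networks, or on the inputs.
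\end{theorem}

We need two lemmas, proved in Appendices \ref{aA} and \ref{aB}. The first supplies a test matrix that has both bounded norm and small entries.

\begin{lemma}\label{l3}
Let $A$ be a sequence of $M\times N$ matrices with $\|A\|_F^2\le M$ and $|A|_\infty\to0$. There are matrices $B$ with $\|B\|\le1$, $|B|_\infty\to0$ and $\langle B,A\rangle\ge\frac12\|A\|_*-o(M)$.
\end{lemma}

For a function $g$ on the cube, let $\partial_jg$ be half the difference between its values at $s_j=1$ and $s_j=-1$. Put $\nabla g=(\partial_jg)_j$ and $\nabla^2g=(\partial_j\partial_kg)_{j,k}$. The second lemma says that a function with a small Hessian is a sum of independent bits and a Gaussian.

\begin{lemma}\label{l4}
Let $g$ be real, with $\E|\nabla g|^2\le V$ and $\|\nabla^2g(s)\|\le\epsilon$ for all $s$, where $0<\epsilon\le1$. Put $\hat g_j=\E[gs_j]$. For each index $i$ there are a set $J\ni i$ and a number $\sigma\ge0$ such that, for $|t|\le1$,
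\[
\E e^{\ii t(g-\E g)}=e^{-\sigma^2t^2/2}\prod_{j\in J}\cos(t\hat g_j)+O_V(\sqrt\epsilon).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t1}]
We may assume $\Lambda>0$, $\Delta\le C/2$ and $\Delta\le(\theta^2\Lambda/64)^2$, since otherwise there is nothing to prove. Then $1-o(1)\le M/N\le3/C$ for large $N$.

\emph{Step 1: the test matrix.} Replace the rows of $A$ outside $S$ by zero. By Lemma \ref{l1}, $|A|_\infty\to0$ and $\|A\|_F^2\ge(\Lambda-o(1))M$.

Let $\Pi$ project on the left singular vectors with singular value above $2/\theta$. These vectors vanish outside $S$, so Lemma \ref{l2} still applies. The rank of $\Pi$ is at most $\theta^2\|\Pi A\|_F^2/4$, and therefore
\[
\|\Pi A\|_F^2\le16\delta M/\theta^2\le(\Lambda/4+o(1))M .
\]
The squares of the other singular values sum to at least $\Lambda M/2$. Hence $\|A\|_*\ge\theta\Lambda M/4$, and Lemma \ref{l3} gives $B$ with
\begin{equation}\label{B}
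\|B\|\le1,\qquad|B|_\infty\to0,\qquad\langle B,A\rangle\ge\theta\Lambda M/8-o(M).
\end{equation}
We may set the rows of $B$ outside $S$ to zero. Only code bits in $S$ enter the expressions below.

\emph{Step 2: conditioning on the collective modes.} Fix $\eta>0$, which will tend to zero after $N\to\infty$. Take $G_\mu$ and $L_1$ from Lemma \ref{l1}(b), and put $\eta_1=\eta/L_1^2$.

Stack the matrices $W_\mu$ into one matrix $W$, so that $\|W\|_F^2\le2KM$. Let $\nu_N$ put mass $\sigma_j^2/M$ at each singular value $\sigma_j$ of $W$. Along a subsequence, $\nu_N$ converges weakly on the compact interval $[0,\infty]$ to a finite measure $\nu$. Choose $L$ with $\nu([L,\infty))<\eta_1$. For each finite $L'$ we have $\limsup\nu_N([L,L'])<\eta_1$. Thus there are $L_N\to\infty$ with $\nu_N([L,L_N])\le\eta_1$ for large $N$.

Split $W=W^0+W^1+W^2$ according to whether the singular value lies in $[0,L)$, $[L,L_N]$ or $(L_N,\infty)$. Then
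\[
\|W^0\|\le L,\qquad\E|W^1s|^2\le\eta_1M,\qquad k:=\operatorname{rank}W^2\le2KM/L_N^2=o(N).
\]
Let $U$ be the vector obtained from $W^2s$ by rounding its coordinates, in an orthonormal basis of the range of $W^2$, to integers. Then $|U-W^2s|^2\le k/4$. The $k$ integers have total second moment $O(KM)$, so
\[
H(U)=O\big(k\ln(2+KM/k)\big)=o(N).
\]

Apply (F1) to the conditional law of $s$ given $U$. Its average divergence from the uniform law is $H(U)$. We obtain a uniform vector $s'$, \emph{independent of $U$}, whose expected Hamming distance from $s$ is $o(N)$. The channel noise is taken independent of $(s,s')$. For large $N$,
\[
\E|Ws-U-W^0s'|^2\le3\big(\eta_1M+k/4+L^2\E|s-s'|^2\big)\le4\eta_1M .
\]

Write $U_\mu$ and $W^0_\mu$ for the blocks belonging to code bit $\mu$. Since $W^0_\mu$ is $W_\mu$ times a projection, $\E|W^0_\mu s'|^2\le2K$. So $W^0_\mu s'$ lies in a fixed cube with probability at least $1-\eta$.

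For each value $u$ of $U$, multiply $G_\mu(u_\mu+\cdot)$ by a Lipschitz cutoff equal to $1$ on this cube, extend it periodically, and take a Fej\'er mean. This gives a real trigonometric polynomial $P_{\mu,u}$, bounded by $1$, that is within $\sqrt\eta$ of $G_\mu(u_\mu+\cdot)$ on the cube. Its coefficients have modulus at most $1$, and its frequencies lie in a finite set independent of $N$, $\mu$ and $u$. Put
\[
x'_\mu=P_{\mu,U}(W^0_\mu s'),\qquad y'_\mu=\alpha_\mu+\beta_\mu x'_\mu .
\]
Adding the three approximation errors gives
\begin{equation}\label{close}
\E|y-y'|^2\le\E|x-x'|^2\le30\eta M .
\end{equation}

\emph{Step 3: the law of one statistic.} Condition on $U=u$. Let $b$ be column $i$ of $B$, and put $g(s')=\sum_\mu b_\mu x'_\mu$. In this step the error terms may depend on $\eta$, $K$ and $L$, but they are uniform in $i$ and $u$. We claim that
\begin{equation}\label{hess}
|\nabla g|=O(|b|),\qquad\|\nabla^2g\|=O(|b|_\infty).
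\end{equation}

It suffices to treat one frequency $\omega$. Let $X$ be the matrix with rows $\omega^TW^0_\mu$, so that $\|X\|\le|\omega|L$, and let $e_\mu=\exp(\ii(Xs')_\mu)$. Direct calculation gives, for $j\ne j'$,
\[
\partial_je_\mu=Y_{\mu j}e_\mu,\qquad\partial_j\partial_{j'}e_\mu=Y_{\mu j}Y_{\mu j'}e_\mu,\qquad
Y_{\mu j}=\tfrac{\ii}{2}\sin2X_{\mu j}+s'_j\sin^2X_{\mu j}.
\]
The operator norm is submultiplicative under entrywise products. Expanding the sines in power series therefore gives $\|Y\|\le e^{2\|X\|}$. Let $d_\mu$ be $b_\mu e_\mu$ times the coefficient of $\omega$ in $P_{\mu,u}$. The contribution of $\omega$ to $\nabla g$ is $Y^Td$. Its contribution to $\nabla^2g$ is the off-diagonal part of $Y^T\operatorname{diag}(d)Y$. This proves (\ref{hess}).

Consider the statistic $T'_i=\sum_\mu b_\mu(y'_\mu-m)$. Given $s'$, it is a sum of independent terms of size at most $2|b|_\infty$. Its mean is $\theta g(s')$ plus a constant. Its variance is $v(s')=\sum_\mu b_\mu^2\psi(x'_\mu)$ for a fixed quadratic polynomial $\psi$. The argument for (\ref{hess}) gives $|\nabla v|=O(|b|_\infty)$, so $\Var v=o(1)$ by the Poincar\'e inequality.

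Apply the central limit theorem given $s'$, and then Lemma \ref{l4}. Uniformly for $0\le t\le1$, we obtain
\[
\big|\E[e^{\ii tT'_i}\mid U=u]\big|=\varphi(t)+o(1),\qquad
\varphi(t)=e^{-\sigma^2t^2/2}\prod_{j\in J}|\cos(t\theta\hat g_j)|,
\]
for some $\sigma\ge0$ and $J\ni i$. On the other hand, $T_i^*=\sum_\mu b_\mu(y_\mu^*-m)$ has characteristic function $\varphi^*(t)+o(1)$, where $\varphi^*(t)=e^{-(1-m^2)|b|^2t^2/2}$.

Put $\kappa_i(u)=\theta\hat g_i$ and $\epsilon=\max_{[0,1]}|\varphi-\varphi^*|$. We claim that
\begin{equation}\label{cramer}
\epsilon\ge\min(|\kappa_i(u)|,1)^4/1280 .
\end{equation}
This is clear if $\epsilon\ge1/10$. Otherwise $\varphi\ge e^{-1/2}-1/10>1/2$ on $[0,1]$, which forces $|\theta\hat g_j|\le\pi/3$ for all $j\in J$. The identity $\cos2z=\cos^4z\,(1-\tan^4z)$ then gives
\[
\varphi(1)=\varphi(1/2)^4\prod_{j\in J}\big(1-\tan^4(\theta\hat g_j/2)\big)\le\varphi(1/2)^4\big(1-\kappa_i(u)^4/16\big).
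\]
Thus $\varphi(1/2)^4-\varphi(1)\ge\kappa_i(u)^4/256$. The same difference vanishes for $\varphi^*$, so it is at most $5\epsilon$. This proves (\ref{cramer}).

It follows that there is a function $f_{i,u}(z)=\cos(t_{i,u}z+\phi_{i,u})$, with $t_{i,u}\in[0,1]$, such that
\begin{equation}\label{test}
\E[f_{i,u}(T_i')\mid U=u]-\E f_{i,u}(T_i^*)\ge\min(|\kappa_i(u)|,1)^4/1280-o(1).
\end{equation}

\emph{Step 4: summing the tests.} Let $\kappa=\kappa_i(U)$, with $i$ uniform and independent of $U$. By (\ref{B}), (\ref{close}) and $\E|s-s'|^2=o(N)$,
\[
N\E\kappa=\theta\,\E\langle x',Bs'\rangle\ge\theta\langle B,A\rangle-c'\sqrt\eta\,M-o(M).
\]
So $\E\kappa\ge\theta^2\Lambda/10$ for small $\eta$ and large $N$. Also $\E\kappa^2\le\E|B^Tx'|^2/N\le3/C$. Put $w=\E\min(|\kappa|,1)^4$. Splitting according to whether $|\kappa|\le1$ gives
\[
\E|\kappa|\le w^{1/4}+\sqrt{3w/C}\le\big(1+\sqrt{3/C}\big)w^{1/4},
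\]
and hence $w\ge c\Lambda^4$.

Define $\Psi(y,u)=\sum_if_{i,u}\big((B^T(y-m\mathbf 1))_i\big)$, and take $y^*$ independent of $U$. The function $\Psi$ is $\sqrt N$-Lipschitz in $y$. By (\ref{test}) and (\ref{close}),
\[
\E\Psi(y,U)-\E\Psi(y^*,U)\ge(c\Lambda^4-c'\sqrt\eta-o(1))N .
\]

To bound the same difference from above, let $B_\mu$ be row $\mu$ of $B$, and let $f'$ be the vector of first derivatives of the $f_{i,u}$ at the current point. Flipping $y_\mu$ changes $\Psi$ by at most $2|(Bf')_\mu|+2|B_\mu|^2$. The squares of these changes sum to at most $8N+8\|B\|_F^2\le16N$. Moreover,
\[
\E D(P_{y|U}\|Q^{\otimes M})=\mathcal D+I(y;U)\le\mathcal D+o(N).
\]
By (F2) and Jensen's inequality, the difference is at most $\sqrt{32N(\mathcal D+o(N))}$.

Now use (\ref{fano}), let $N\to\infty$, and then let $\eta\to0$. This gives $\Lambda^4\le c'\sqrt\Delta$.
\end{proof}

\subsection{Random inputs}

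Consider the following ensemble, in which every code bit uses the same network $F$. Independently for each pair $(\mu,i)$, attach message bit $i$ to a uniformly chosen hidden unit of code bit $\mu$, with weight $\pm\sqrt{K/N}$ and a uniform sign. Each code bit is still computed by a tree. The difference from \cite{CMO} is that its receptive fields are drawn separately from those of the other code bits.

A rate is \emph{achievable} if, as $N/M$ tends to that rate, the optimal bit error probability averaged over the ensemble tends to zero. Let $\Delta_{\rm ran}(F)$ be $C$ minus the supremum of the achievable rates, the supremum being $0$ if there are none. Condition (ii) holds with probability tending to one, by Hoeffding's inequality. So each achievable rate is attained by a deterministic reliable dense sequence.

\begin{theorem}\label{t2}
For every BAC with $\theta>0$ there are $c,c'>0$ such that, for every $K$ and every monotonic $F:\RR^K\to\{-1,1\}$ with $\E F(Z)=\Omega$,
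\[
c\,\Lambda(F)^2\le\Delta_{\rm ran}(F)\le c'\Lambda(F)^2 .
\]
\end{theorem}

\begin{proof}
Write $a=a(F)$ and $\Lambda=|a|^2$.

\emph{Lower bound.} We may assume $a\ne0$ and consider an achievable rate $R\ge C/2$. Put $\rho=1/R\ge1$. Let $W^{(i)}$ be the collection of the $i$th columns of all the $W_\mu$. These collections are independent. By (\ref{gold}) and Fano's inequality,
\begin{equation}\label{cols}
M(C-R)\ln2+o(M)\ge\E D(P_{y|W}\|Q^{\otimes M})\ge I(W;y)\ge\sum_iI(W^{(i)};y).
\end{equation}
The terms of the last sum are equal by symmetry.

Put $\zeta_{\mu i}=\sqrt N(a^TW_\mu)_i/|a|$. These variables are independent, symmetric and bounded, with variance $1$. Consider
\[
V_i=N^{-1/2}\sum_\mu\zeta_{\mu i}(y_\mu-m).
\]
If $W^{(i)}$ is replaced in this formula by an independent copy, $V_i$ converges in law to $\mathcal N(0,\rho(1-m^2))$.

Under the true law, the summands are independent given $s$. By symmetry, $s_i\E[\zeta_{\mu i}x_\mu\mid s]$ depends neither on $i$ nor on $s$. Its sum over $i$ is
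\[
\sqrt N\,\E[x_\mu\,a^TW_\mu s]/|a|=\sqrt N(|a|+o(1)).
\]
Resampling one column changes $x_\mu$ with probability $o(1)$, so $\E[\zeta_{\mu i}^2(y_\mu-m)^2\mid s]\to1-m^2$. Hence $V_i$ converges in law to $\rho\theta|a|s_i+\mathcal N(0,\rho(1-m^2))$.

The ratio of the two limiting variances is $1+w$ with $w\ge\theta^2\Lambda$. We use data processing, lower semicontinuity of the divergence, and the maximum entropy property of the Gaussian. They give
\[
\liminf I(W^{(i)};y)\ge\tfrac12\big(w-\ln(1+w)\big)\ge\theta^4\Lambda^2/8 .
\]
The lower bound now follows from (\ref{cols}).

\emph{Upper bound.} Let $Z_q$ be a standard Gaussian vector with correlation $q$ to $Z$, and put
\[
\xi(q)=\frac{\E F(Z)F(Z_q)-\Omega^2}{1-\Omega^2}=\sum_{k\ge1}w_kq^k .
\]
By the Hermite expansion, $w_k\ge0$ and $w_1=\Lambda/(1-\Omega^2)$. We use three properties of $\xi$.

First, $\xi(q)\le0$ for $q\le0$. This is Harris' inequality, since $\E[F(Z_q)\mid Z]$ is then nonincreasing in $Z$.

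Second, $1-\xi(\cos\phi)\ge\phi/\pi$ for $0<\phi\le\pi/2$. The argument is that of \cite{KO}. The function $1-\xi(\cos\phi)$ is proportional to the probability that $F(Z)\ne F(Z\cos\phi+Z'\sin\phi)$, with $Z'$ an independent copy of $Z$. It is therefore subadditive in $\phi$. It is nondecreasing on $[0,\pi/2]$ and equals $1$ at $\pi/2$. Now divide $\pi/2$ into $\lceil\pi/(2\phi)\rceil\le\pi/\phi$ equal steps.

Third, for each $q_1\in(0,1)$ and $\epsilon>0$ there is $\lambda>0$, independent of $K$, such that $\Lambda\le\lambda$ implies $\xi(q_1)\le\epsilon$. This follows from the theorem of Benjamini, Kalai and Schramm \cite{BKS}. It states that if the sum of the squared influences of a sequence of Boolean functions tends to zero, then so does the covariance of their values at two $q_1$-correlated uniform points. Apply it to $F$ evaluated at $K$ disjoint normalized sums of $n$ bits. This function is monotonic, so its influences are its degree one Fourier coefficients. As $n\to\infty$, the sum of their squares tends to $\Lambda$ and the covariance tends to $(1-\Omega^2)\xi(q_1)$.

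Let $R\in[C/2,C)$, and decode by maximizing
\[
\ell(s')=\sum_\mu\ln\frac{P(y_\mu\mid x_\mu(s'))}{Q(y_\mu)} .
\]
Fix a small $\eta>0$. With probability tending to one, $\ell(s)\ge M(C\ln2-\eta)$. We show that, with probability tending to one, no $s'$ of overlap $q=s\cdot s'/N\le1-\eta$ has $\ell(s')\ge\ell(s)$.

For fixed $s$ and $s'$, the triples $(x_\mu,x'_\mu,y_\mu)$ with $x'=x(s')$ are independent and identically distributed. By the central limit theorem, the law of $(x_\mu,x'_\mu)$ differs from that of $(F(Z),F(Z_q))$ by $o(1)$, uniformly in $q$. There are at most $N+1$ values of $q$. Each is taken by at most $\exp(Nh_2(\frac{1-q}2))$ messages, where $h_2$ is the binary entropy.

Suppose first that $q=\cos\phi$ is close to $1$. Let $\gamma=\sum_y\sqrt{P(y|1)P(y|-1)}<1$ and $c_0=(1-\gamma)(1-\Omega^2)/(2\pi)$. Markov's inequality for $e^{(\ell(s')-\ell(s))/2}$ and the second property give
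\[
\PP(\ell(s')\ge\ell(s))\le\big(1-(1-\gamma)\PP(x_\mu\ne x'_\mu)\big)^M\le e^{-M(c_0\phi-o(1))}.
\]
Choose $\phi_1\in(0,\pi/2)$, depending only on the channel, such that $h_2(\sin^2(\phi/2))\le c_0\phi/2$ for $\phi\le\phi_1$. Put $q_1=\cos\phi_1$. The union bound over all $s'$ with $q_1\le q\le1-\eta$ then tends to zero.

Now let $q\le q_1$. In the limiting law, the conditional distribution of $x'_\mu$ given $x_\mu$ is $1-\xi(q)$ times its marginal, plus $\xi(q)$ times the point mass at $x_\mu$. Hence
\[
\E\frac{P(y_\mu|x'_\mu)}{Q(y_\mu)}=1+\chi\,\xi(q)+o(1),\qquad\chi=\frac{\theta^2(1-\Omega^2)}{1-m^2}\le1 .
\]
Apply Markov's inequality to $e^{\ell(s')}$, and use $h_2(\frac{1-q}2)\le\ln2-q^2/2$. The expected number of $s'$ of overlap $q$ with $\ell(s')\ge M(C\ln2-\eta)$ is at most
\[
\exp\Big(M\big[(R-C)\ln2+\eta-Cq^2/4+\max(\xi(q),0)+o(1)\big]\Big).
\]
By the third property there is $\lambda>0$, depending only on the channel, such that $\Lambda\le\lambda$ implies $\xi(q_1)\le Cq_1^2/8$. Then $\xi(q)\le w_1q+Cq^2/8$ on $[0,q_1]$. Together with the first property, this gives
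\[
\max(\xi(q),0)-Cq^2/4\le2w_1^2/C\qquad\text{for all }q\le q_1 .
\]
As $\eta$ is arbitrary, every $R\ge C/2$ with $(C-R)\ln2>2w_1^2/C$ is achievable. After decreasing $\lambda$ so that such rates exist, this proves the upper bound for $\Lambda\le\lambda$. For $\Lambda>\lambda$ it follows from $\Delta_{\rm ran}\le C$.
\end{proof}

\section{Distance to the Shannon bound}\label{s6}

We use the inequality of Gotsman and Linial \cite{GL}, in the form of Theorem 5.2 of \cite{OD}. It states that every threshold function $f(s)=\sgn(w\cdot s-t)$ on the cube satisfies
\begin{equation}\label{gl}
(\E f)^2+|\E[fs]|^2\ge1/2 .
\end{equation}

\subsection{The committee tree}

The committee tree of \cite{CMO} has $F(z)=\sgn\sum_l\sgn z_l$, with $K$ odd.

\begin{corollary}\label{c1}
For every BAC with $\theta>0$ there is $c>0$ such that every reliable sequence of committee tree codes has $\Delta\ge c$, for every fixed odd $K$ and every choice of the $\pm1$ input vectors.
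\end{corollary}

\begin{proof}
The vector $a(F)$ is $\sqrt{2/\pi}$ times the vector of degree one coefficients of the majority function on $K$ bits. Majority has mean zero, so (\ref{gl}) gives $\Lambda\ge1/\pi$. Apply Theorem \ref{t1}.
\end{proof}

The gap therefore persists when $K\to\infty$ after $N\to\infty$.

\subsection{Tuning of monotonic networks}

Let $\Delta_K$ be the infimum of $\Delta$ over all reliable dense sequences in which every code bit is a monotonic function of $K$ hidden fields. The infimum is over the inputs, the thresholds and the rest of the network, and all of these may differ between code bits.

\begin{corollary}\label{c2}
For every BAC with $\theta>0$ there are $c,c'>0$ such that, for all $K\ge2$,
\[
c\left(\frac{\ln K}{K}\right)^8\le\Delta_K\le c'\left(\frac{\ln K}{K}\right)^2 .
\]
The upper bound is achieved by a committee tree with shifted thresholds and with receptive fields chosen separately for each code bit.
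\end{corollary}

\begin{proof}
For the lower bound we may assume that $\Delta$ is below a small constant. By Lemmas \ref{l1} and \ref{l2}, for large $N$ at least half of the networks then satisfy $|\E F_\mu(Z)|\le(1+|\Omega|)/2$. Let $F$ be one of them.

Keller, Mossel and Sen proved the following Gaussian form of Talagrand's influence inequality (Theorem 1.5(1) of \cite{KMS}). The geometric influences $I_l$ of a set of Gaussian measure $\tau$ satisfy
\[
\sum_l I_l/\sqrt{-\ln I_l}\ge c_1\tau(1-\tau),
\]
with $c_1>0$ universal. For the increasing set $\{F=1\}$, each fiber is a half line, and $I_l=a_l(F)/2$. If $\Lambda(F)\le K^{-1/2}$, then $-\ln I_l\ge\frac14\ln K$ for all $l$. By the Cauchy--Schwarz inequality, the left side is then at most $\sqrt{K\Lambda(F)/\ln K}$. In either case $\Lambda(F)\ge c\ln K/K$, and Theorem \ref{t1} gives the lower bound.

For the upper bound take
\[
F(z)=\sgn\Big(\sum_{l=1}^K\sgn(z_l-t)+K-1\Big),
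\]
which equals $1$ when at least one hidden unit fires. This is the usual extremal example for Gaussian influences \cite{KMS}. Choose $t$ so that $\PP(Z_1<t)^K=(1-\Omega)/2$, which gives $\E F(Z)=\Omega$. Then $\PP(Z_1>t)$ is of order $1/K$, and the Gaussian tail estimate gives
\[
0\le a_l\le2e^{-t^2/2}/\sqrt{2\pi}\le c'\sqrt{\ln K}/K .
\]
So $\Lambda(F)\le c'\ln K/K$, and Theorem \ref{t2} applies.
\end{proof}

\subsection{A single layer with unrestricted weights}

Without hidden layers, and on sufficiently noisy channels, the denseness assumption can be dropped.

\begin{theorem}\label{t3}
Suppose that $\theta>0$ and $C<(1-2\Omega^2)/(2-2\Omega^2)$. For the BSC this means $0<C<1/2$. There is $c>0$ such that every reliable sequence of codes of the form $x_\mu=\sgn(w_\mu\cdot s-t_\mu)$, with arbitrary real weights and thresholds, has $\Delta\ge c$.
\end{theorem}

\begin{proof}
By (\ref{gl}) and Lemma \ref{l2}, $\|A\|_F^2\ge M(1/2-\Omega^2)-c'\delta M$. Let $\Pi$ project on the column space of $A$. Its rank $k$ is at most $N$.

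Given $x$, the vector $y-m\mathbf 1$ has mean $\theta(x-\Omega\mathbf 1)$ and independent coordinates. The conditional variance of coordinate $\mu$ is an affine function of $x_\mu$, whose value at $\Omega$ is $1-m^2-\theta^2(1-\Omega^2)$. Bessel's inequality and Lemma \ref{l2} therefore give
\[
\E|\Pi(y-m\mathbf 1)|^2\ge\theta^2\|A\|_F^2+k\big(1-m^2-\theta^2(1-\Omega^2)\big)-c'\delta M .
\]
For $y^*$ the corresponding expectation is $k(1-m^2)$. By (F1), the two expectations differ by at most $8\sqrt\delta\,M$. Using $k\le(C+o(1))M$, we obtain
\[
\theta^2\big(1/2-\Omega^2-C(1-\Omega^2)\big)\le c'\sqrt\delta+o(1).
\]
The left side is positive by assumption, and $\delta\le\sqrt\Delta+o(1)$.
\end{proof}

\section{Conclusion and discussion}\label{s7}

A dense perceptron code with a fixed number of hidden fields can be Shannon optimal only if its linear response vanishes. No choice of the input vectors avoids this condition. A nonconstant monotonic network always has some linear response, and this is why it loses rate.

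The loss can nevertheless be made small without non-monotonic units. Shifting the thresholds of a committee tree, with random receptive fields, changes its gap from a constant to $O((\ln K/K)^2)$. The linear response is also what allows belief propagation to start from an uninformed state, as Roozbehani and Polyanskiy observed for majority codes \cite{RP}. Theorem \ref{t1} shows that dense codes must pay for this property in rate. This is consistent with the poor performance of belief propagation reported for non-monotonic networks \cite{MCO}.

Several questions remain. The exponents $8$ and $2$ do not match, so we do not know whether designed inputs can improve on the order $\Lambda^2$. We have not shown that $\Lambda=0$ is sufficient for a non-monotonic network. We do not know whether Theorem \ref{t3} extends to all channels. By Theorem \ref{t1}, a counterexample could not have a positive fraction of dense units with bounded normalized thresholds. Finally, Theorem \ref{t2} uses maximum likelihood decoding and says nothing about efficient decoders.

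\appendix

\section{Construction of the test matrix}\label{aA}

We prove Lemma \ref{l3}. Fix $\epsilon>0$. The support function of an intersection of two norm balls is the infimal convolution of the dual norms. Hence
\[
\max\{\langle B,A\rangle:\|B\|\le1,\ |B|_\infty\le\epsilon\}=\min_X\big(\|A-X\|_*+\epsilon|X|_1\big).
\]
Let $X$ be a minimizer. Comparison with the zero matrix gives $\epsilon|X|_1\le\|A\|_*\le M$.

Fix $k\ge1$. In both $A$ and $X$, set to zero every row and column in which $X$ has $\ell^1$ norm above $k$. Call the results $A_1$ and $X_1$. At most $2M/(\epsilon k)$ rows and columns are affected, and this bounds the rank of $A-A_1$. Therefore
\[
\|A-A_1\|_*\le M\sqrt{2/(\epsilon k)},\qquad\|A_1-X_1\|_*\le\|A-X\|_* .
\]
All rows and columns of $X_1$ have $\ell^1$ norm at most $k$, so $\|X_1\|\le k$ by the Schur test.

By the Weierstrass theorem there is an odd polynomial $P$ with $|P(z)|\le1$ and $zP(z)\ge z-1/k$ on $[0,k]$. Let $Y$ be obtained by applying $P$ to the singular values of $X_1$. Then $\|Y\|\le1$ and $\langle Y,X_1\rangle\ge\|X_1\|_*-M/k$.

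The matrix $Y$ is a fixed linear combination of matrices $X_1(X_1^TX_1)^j$. Hence $|Y|_1=O_k(M)$, and $|A|_\infty\to0$ gives $\langle Y,A_1\rangle=o(M)$. It follows that
\[
\|X_1\|_*\le\langle Y,X_1-A_1\rangle+M/k+o(M)\le\|A-X\|_*+M/k+o(M).
\]
By the triangle inequality,
\[
\|A\|_*\le2\|A-X\|_*+M\big(1/k+\sqrt{2/(\epsilon k)}\big)+o(M).
\]
Since $k$ is arbitrary, the maximum above is at least $\frac12\|A\|_*-o(M)$ for each fixed $\epsilon$. Letting $\epsilon$ tend to zero sufficiently slowly proves the lemma. \qed

\section{Functions with a small Hessian}\label{aB}

We prove Lemma \ref{l4}. Constants depend only on $V$. We may assume $\E g=0$. We use the Walsh expansion $g=\sum_I\hat g(I)\prod_{j\in I}s_j$ and the Poincar\'e inequality $\Var f\le\E|\nabla f|^2$. Each row of $\nabla^2g$ has norm at most $\epsilon$, so $\Var\partial_jg\le\epsilon^2$.

Let $J=\{i\}\cup\{j:\hat g_j^2>\epsilon\}$, so that $|J|\le1+V/\epsilon$. Let $g_0$ be the average of $g$ over the bits in $J$. Then
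\[
\E\Big(g-g_0-\sum_{j\in J}\hat g_js_j\Big)^2\le\sum_{j\in J}\Var\partial_jg=O(\epsilon).
\]
The function $g_0$ is independent of the bits in $J$. It therefore suffices to show that $\varphi(t)=\E e^{\ii tg_0}$ equals $e^{-\sigma^2t^2/2}+O(\sqrt\epsilon)$, with $\sigma^2=\Var g_0$.

The function $g_0$ satisfies the hypotheses of the lemma. Put $d_j=\partial_jg_0$, so that $\E d_j^2\le2\epsilon$. The Poincar\'e inequality applied to $d_j^2$ gives
\[
\Var d_j^2\le4\E\big[d_j^2|\nabla d_j|^2\big]\le4\epsilon^2\E d_j^2 .
\]
Hence $\sum_j\E d_j^4\le6\epsilon V$.

Define
\[
h_j=\sum_{I\ni j}\frac{\hat g_0(I)}{|I|}\prod_{k\in I\setminus\{j\}}s_k=\int_0^1\E[d_j(s^u)\mid s]\,du,
\]
where $s^u$ is a $u$-correlated copy of $s$. Comparing Walsh coefficients shows that $\E[g_0f]=\sum_j\E[h_j\partial_jf]$ for every $f$, and that $\E|h|^2\le V$. For $f=e^{\ii tg_0}$ we have
\[
\partial_jf=\ii\sin(td_j)e^{-\ii ts_jd_j}f=\ii td_jf+O(d_j^2).
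\]
With $\Gamma=\sum_jh_jd_j$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{ode}
\varphi'(t)=\ii\,\E[g_0f]=-t\,\E[\Gamma f]+O(\sqrt\epsilon).
\end{equation}

We have $\E\Gamma=\sigma^2$, and it remains to bound the variance of $\Gamma$. Put $X=\nabla^2g_0$ and $X'_{kj}=\partial_kh_j$. The integral formula gives $X'=\int_0^1u\,\E[X(s^u)\mid s]\,du$, so $\|X'\|\le\epsilon$. The Walsh expansion gives $\E\|X'\|_F^2\le\Var g_0\le V$. By the product rule on the cube,
\[
\partial_k\Gamma=(Xh)_k+(X'd)_k-2s_k\sum_jX_{kj}X'_{kj}.
\]
It follows that $|\nabla\Gamma|\le\epsilon(|h|+|d|+2\|X'\|_F)$, and so $\Var\Gamma=O(\epsilon^2)$.

Equation (\ref{ode}) now reads $\varphi'(t)=-t\sigma^2\varphi(t)+O(\sqrt\epsilon)$, with $\varphi(0)=1$. Integrating it proves the lemma. \qed

\end{document}
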